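# Second-Order Optimal Private Confidence Regions and the Exact Cost of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed privacy level, good private estimators and confidence regions match their non-private counterparts to first order. The whole cost of privacy therefore sits in a lower-order term, which constant-factor minimax bounds cannot see. We determine this term, with its exact constant, for smooth parametric models with light-tailed scores and for every nontrivial form of $f$-differential privacy. The answer is a number of observations, and it is the same for Fisher information, average squared error and the average volume of confidence regions. The lower bound covers all private mechanisms and regions of any shape. A single private release of the local log-likelihood attains all three bounds. Under $\mu$-Gaussian differential privacy with $\mu\le1$, privacy asymptotically costs $8/\mu^2$ observations for a Cauchy location, $8\log n/\mu^2$ for a normal mean and $\log^2 n/\mu^2$ for an exponential scale, up to a relative correction below $10^{-15}$. We also obtain the second-order minimax length of a private confidence interval for a normal mean.

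## 1 Introduction

Suppose we observe $n$ i.i.d. records from a distribution $P_\theta$ and wish to estimate a parameter, or cover it with a confidence region, under differential privacy (DP). When the privacy level is fixed and $n$ grows, regular problems can be solved with no first-order loss [Smi08, Smi11]. Many procedures now achieve this, so first-order theory does not tell them apart.

They are compared instead by their *privacy overhead*, the lower-order term added to the non-private squared error or squared radius. Pandey, Sarkar, Loh and Mukherjee [PSLM26] tabulate this overhead for several resampling methods, including their own, which privatizes only the center and the final resampling quantile. Each entry of their table describes one procedure. The best possible entry is not identified.

Classical statistics has a unit for such comparisons. Given two efficient procedures, Hodges and Lehmann [HL70] ask how many more observations the worse one needs, and call this number its *deficiency*. Multiplying an error $c/n$ by $1+\Delta/n$ has asymptotically the same effect as discarding $\Delta$ observations. In this paper we compute *the deficiency of differential privacy itself*.

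**Why are existing lower bounds not enough?** In fixed dimension, private minimax bounds such as [BD14, CWZ21] have the form $c(n^{-1}+(n\varepsilon)^{-2})$ for a small constant $c$. For fixed $\varepsilon$ and large $n$, this is below the non-private risk. Such a bound does not even show that the overhead is positive.

### 1.1 Our contributions

The answer depends on the privacy definition through a single quantity. Write $P\approx_fQ$ if the two laws are as hard to distinguish as $f$-DP requires (Section 3.1).

**Definition 1.1 (Noise constant).** Let $K\subset\mathbb R^k$ be compact and symmetric. A random vector $N$ is *$K$-private* if $N+v\approx_fN$ for all $v\in K$. Set
$$V_f(K):=\inf\{\mathbb E\|N\|^2: N\text{ is }K\text{-private}\},\qquad v_f:=V_f([-1,1]).$$

We ask the following question.

*Among all private procedures, what is the smallest number of observations that must be given up, and which procedure achieves it?*

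For a scalar parameter whose efficient influence function ranges over an interval, the answer is
$$\Delta_n\sim v_f\times\big(\text{typical sample range of the standardized efficient influence function}\big)^2 .$$
In more detail:

- We find the exact asymptotic cost in any fixed dimension, with nuisance parameters allowed (Theorem 4.1). No unbiasedness, equivariance or additive form is assumed.
- We show that confidence regions cost exactly as much as point estimates. An optimal procedure spends a vanishing part of its budget on the radius, the shape and the nuisance parameters.
- We evaluate the constant under Gaussian differential privacy (GDP). Gaussian noise is not always optimal, but it is optimal up to a relative error that is exponentially small in $1/\mu^2$ (Proposition 5.1).
- For a normal mean we give a minimax version with coverage at every parameter value (Theorem 5.2). The $\log n$ factor that clipping introduces is unavoidable.

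| Model | Cost $\Delta_n$ under $f$-DP | Under $\mu$-GDP |
|---|---|---|
| Bernoulli$(\theta)$ | $V_f(\{0,\pm1\})/(\theta(1-\theta))$ | $1/(\theta(1-\theta)\mu^2)$ |
| Cauchy location | $8v_f$ | $8/\mu^2$ |
| Logistic location | $12v_f$ | $12/\mu^2$ |
| Normal mean, variance known or unknown | $8v_f\log n$ | $8\log n/\mu^2$ |
| Poisson$(\theta)$ | $v_f(\log n/\log\log n)^2/\theta$ | $(\log n/\log\log n)^2/(\theta\mu^2)$ |
| Exponential scale | $v_f\log^2n$ | $\log^2n/\mu^2$ |

*Table 1: Observations lost by an optimal private procedure. The last column omits the small correction in Proposition 5.1.*

### 1.2 Comparison with existing works

In these units, Smith's estimator [Smi08] loses $O(n^{4/5}\varepsilon^{-6/5})$ observations. The overheads listed in [PSLM26] for mean-like estimators correspond to $\tilde O(\sqrt n/\varepsilon)$ observations for [CDK24], and to $\tilde O(n/(m\mu^2))$ for one-shot resampling with resample size $m=o(n)$. These resampling methods do not use a likelihood, so they apply more widely than ours. Within a parametric model, Theorem 4.1 provides the benchmark for them.

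For bounded sufficient statistics, a loss of $O(1)$ observations follows from ordinary noise addition. To our knowledge, outside the binomial model, neither a matching lower bound over all mechanisms nor the optimal constant was known.

## 2 Related Work

Karwa and Vadhan [KV18] give private intervals for a normal mean, and lower bounds that match up to logarithmic factors. Recent work establishes first-order efficiency or limit laws for particular private tests [CPA26], likelihood estimators [AP26], exponential mechanisms [CCA26] and subsampling intervals [SSVL25]. Exact finite-sample optimality is known for a single count [GRS12, AS18, AV23].

A separate literature optimizes the noise added to a query. Geng and Viswanath [GV16] solve the scalar problem under pure DP. Bhaskara et al. [BDKT12] reduce worst-case linear queries to data-independent noise by averaging over datasets. Our Lemma 4.2 is a counterpart for i.i.d. data and nonlinear statistics that loses nothing in the privacy guarantee. The ellipsoid functional and the projection argument in Proposition 5.1 come from Nikolov and Tang [NT24], who prove approximate optimality of Gaussian noise among unbiased mechanisms.

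Measuring second-order efficiency by lost Fisher information goes back to Fisher and Rao; see [Efr75]. Our algorithm perturbs Taylor coefficients of an objective, as does the functional mechanism [ZZX+12].

## 3 Preliminaries

The notation $\tilde O$ hides powers of $\log n$. A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability, uniformly in $\theta$. We write $\varphi$ for the standard normal density in any dimension and $|C|$ for Lebesgue measure.

### 3.1 $f$-Differential Privacy

Neighboring datasets differ by the replacement of one record. Define
$$H_t(P,Q)=\sup_E\{P(E)-tQ(E)\},\qquad \delta_f(t)=\sup_{0\le a\le1}\{1-f(a)-ta\}.$$
A trade-off function $f$ may be taken symmetric. A mechanism $M$ is then $f$-DP exactly when $H_t(M(D),M(D'))\le\delta_f(t)$ for all neighbors and all $t\ge1$ [DRS22]. We write $P\approx_fQ$ when these inequalities hold in both orders.

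This relation is preserved by post-processing and by mixtures. On Euclidean space it is also preserved by weak limits, because $H_t$ is a supremum over continuous $[0,1]$-valued tests.

The function $\delta_f$ is continuous and nonincreasing. We fix $f$ with $0<\delta_f(1)<1$, which excludes only perfect privacy and no privacy. This covers pure DP, approximate DP, GDP and the approximate GDP of [PSLM26].

### 3.2 Assumptions on the model

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. The parameter of interest $\vartheta$ consists of the first $k$ coordinates of $\theta$. Write $\ell_\theta=\log p_\theta$ and $L(\theta)=\sum_i\ell_\theta(X_i)$.

**Assumption 3.1 (Smoothness).** The model is identifiable, and its Fisher information $I_\theta$ is positive definite. The function $\ell_\theta(x)$ is finite and $C^4$ in $\theta$ near $\Theta$. Its derivatives of orders one to four are bounded by some $F(x)$ with $\sup_\theta\mathbb E_\theta\exp(F^c)<\infty$ for some $c>0$.

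In particular, the usual information identities hold, $I_\theta$ is Lipschitz, and the model is differentiable in quadratic mean. Let $A_\theta$ be lower triangular with positive diagonal and $A_\theta^\top A_\theta=I_\theta$. Split the standardized score as
$$A_\theta^{-\top}\nabla\ell_\theta=(Y_\theta,Y_\theta^\perp)\in\mathbb R^k\times\mathbb R^{d-k}.$$
The efficient information for $\vartheta$ is $J_\theta=A_{\theta,11}^\top A_{\theta,11}$. The vector $Y_\theta$ is the efficient influence function, scaled to have identity covariance.

**Assumption 3.2 (Sample range).** There are numbers $1\le a_n=\tilde O(1)$ and nonempty compact sets $S_\theta$, continuous in the Hausdorff distance $d_H$, such that for every $\eta>0$:

(a) $nP_\theta(\|Y_\theta/a_n-y\|<\eta)\to\infty$ for every $\theta$ and every $y\in S_\theta$;

(b) $n\mathbb E_\theta[\rho^2\mathbf 1\{\rho>\eta\}]\to0$ uniformly in $\theta$, where $\rho=\operatorname{dist}(Y_\theta/a_n,S_\theta)$.

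Thus $S_\theta$ is the limit set of the scaled sample, as in [DMR88]. For bounded $Y_\theta$, conditions (a) and (b) hold with $a_n=1$ and $S_\theta$ equal to the support. Put $K_\theta=S_\theta-S_\theta$.

### 3.3 Three measures of accuracy

A *weight* is a probability density $\lambda$ supported in $\Theta$ whose square root is Lipschitz on $\mathbb R^d$. Its support may be an arbitrarily small ball.

1. **Information.** Let $J_M(\theta)$ be the efficient information for $\vartheta$ in the output of $M$. The *effective sample size* is $n_{\rm eff}(M,\theta)=\operatorname{tr}(J_\theta^{-1}J_M(\theta))/k$.
2. **Squared error.** $\mathsf{MSE}_n$ is the infimum, over all estimators, of the $\lambda$-average of $n\,\mathbb E_\theta(\hat\vartheta-\vartheta)^\top J_\theta(\hat\vartheta-\vartheta)$.
3. **Volume.** Fix $\alpha\in(0,1)$. $\mathsf{Vol}_n$ is the infimum of the $\lambda$-average of $\det(nJ_\theta)^{1/2}\,\mathbb E_\theta|C|$, over all measurable random regions $C$ whose $\lambda$-average coverage is at least $1-\alpha$.

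Let $\mathsf{MSE}^f_n$ and $\mathsf{Vol}^f_n$ be the same infima over $f$-DP procedures.

## 4 The cost of privacy in smooth models

**Theorem 4.1 (Exact cost of privacy).** *Suppose Assumptions 3.1 and 3.2 hold, let $\lambda$ be a weight, and put*
$$\Delta_n(\theta)=\frac{a_n^2\,V_f(K_\theta)}{k},\qquad \bar\Delta_n=\int\Delta_n(\theta)\lambda(\theta)\,d\theta .$$

*(i) For all $f$-DP mechanisms $M_n$ and every interior point $\theta$,*
$$n_{\rm eff}(M_n,\theta)\le n-\Delta_n(\theta)+o(a_n^2).$$

*(ii) For point estimation,*
$$\frac{\mathsf{MSE}_n^f}{\mathsf{MSE}_n}=1+\frac{\bar\Delta_n+o(a_n^2)}{n}.$$

*(iii) For confidence regions at any level,*
$$\left(\frac{\mathsf{Vol}_n^f}{\mathsf{Vol}_n}\right)^{2/k}=1+\frac{\bar\Delta_n+o(a_n^2)}{n}.$$

*Algorithm 1 below depends on neither $\lambda$ nor $\alpha$. It attains equality in (i) at every interior point, and post-processings of its output attain (ii) and (iii).*

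The power $2/k$ converts volume to squared radius. The proof is in Appendix C. The next two subsections give its main ingredients, which are proved in Appendix B.

### 4.1 Every private error is asymptotically a private noise

Under each criterion, the excess loss of a mechanism is at least a multiple of its squared distance from a non-private statistic. The three statistics are the score, a weighted posterior mean, and the centroid of the optimal region. We need no second-order expansion of them. It is enough to know how they move when one record changes.

**Lemma 4.2.** *Fix $\theta$ and assume 3.2(a). Let $T_n$ be statistics, and let $\mathcal G_n$ be sets of datasets with probability tending to one. Suppose that*
$$T_n(D')-T_n(D)=\frac{Y_\theta(x')-Y_\theta(x)}{a_n}+o(1)$$
*uniformly over neighbors $D,D'\in\mathcal G_n$ in which $x$ is replaced by $x'$ and $Y_\theta(x),Y_\theta(x')=O(a_n)$.*

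*If $M_n$ is $f$-DP, then every subsequential limit in law of $M_n-T_n$ is $K_\theta$-private. Consequently, suppose $R_n\ge0$ and $R_n\ge\min\{\|M_n-T_n\|^2,\Lambda\}-o_p(1)$ for every constant $\Lambda$. Then*
$$\liminf_n\mathbb E_\theta R_n\ge V_f(K_\theta).$$

### 4.2 An optimal algorithm

The best noise depends on $\theta$, so the algorithm needs a private pilot estimate. The next lemma makes room for one under any $f$.

**Lemma 4.3.** *For every compact symmetric $K$ and $\zeta>0$, there are $\varepsilon,\eta>0$ and a random vector $N$ with exponential tails such that $\mathbb E\|N\|^2\le V_f(K)+\zeta$ and*
$$H_{te^{-\varepsilon}}(N+v,N)\le\delta_f(t)\qquad\text{for all }t\ge1\text{ and }\operatorname{dist}(v,K)\le\eta .$$
*Moreover, $V_f$ is finite and continuous in $d_H$.*

Fix $\zeta$, and apply the lemma to each $K_\theta$ to obtain $(N_\theta,\varepsilon_\theta,\eta_\theta)$. By compactness, there are $\theta_1,\dots,\theta_m$ such that each $\theta\in\Theta$ has an index $j=j(\theta)$ with
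$$d_H(S_\theta,S_{\theta_j})<\eta_{\theta_j}/8,\qquad |V_f(K_\theta)-V_f(K_{\theta_j})|<\zeta .$$
Let $\varepsilon=\min_j\varepsilon_{\theta_j}$. Let $\operatorname{clip}$ truncate each entry at a sufficiently large power of $\log n$.

> **Algorithm 1 (Private local likelihood).**
>
> 1. Choose $\tilde\theta$ from a $1/n$-net of $\Theta$ of size $O(n^d)$. Use the $\varepsilon/2$-DP exponential mechanism [MT07] with score $\sum_i\operatorname{clip}(\ell_\theta(X_i)-\ell_{\theta_1}(X_i))$.
> 2. Release $\sum_i\operatorname{clip}\big(Y^\perp_{\tilde\theta},\nabla^2\ell_{\tilde\theta},\nabla^3\ell_{\tilde\theta}\big)(X_i)$ by the $\varepsilon/2$-DP Laplace mechanism.
> 3. Put $j=j(\tilde\theta)$. Let $\Pi$ be a measurable nearest-point map onto the closed $\eta_{\theta_j}/2$-neighborhood of $S_{\theta_j}$. Release $a_n\big[\sum_i\Pi(Y_{\tilde\theta}(X_i)/a_n)+N_{\theta_j}\big]$.
> 4. Return $\tilde\theta$ and the cubic polynomial $\tilde L$ that vanishes at $\tilde\theta$ and has there the released standardized gradient and the symmetrized released second and third derivatives.

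Let $u=(u_1,u_2)$ be the error in the released value of $\sum_i(Y_{\tilde\theta},Y_{\tilde\theta}^\perp)(X_i)$.

**Proposition 4.4 (Privacy and utility).** *Algorithm 1 is $f$-DP for every $n$. Let $\zeta\to0$ sufficiently slowly. On an event $\mathcal E$ of overwhelming probability, $\|\tilde\theta-\theta\|=\tilde O(n^{-1/2})$, $\|u\|=\tilde O(1)$, and*
$$\nabla(\tilde L-L)(\theta')=A_{\tilde\theta}^\top u+\tilde O(n^{-1/2})\quad\text{for }\theta'\in\Theta,\ \|\theta'-\theta\|=\tilde O(n^{-1/2}).\tag{1}$$
*Moreover, $\mathbb E_\theta[\|u_1\|^2;\mathcal E]\le a_n^2(V_f(K_\theta)+o(1))$, uniformly in $\theta$.*

## 5 Applications

### 5.1 Evaluating the constant

For $Z\sim\mathcal N(0,1)$, define
$$\iota(\mu)=\mathbb E\big[(\mathbb E[Z\mid Z\bmod\mu])^2\big],\qquad \Gamma(K)=\min\{\operatorname{tr}Q: Q\succeq vv^\top\text{ for all }v\in K\}.$$

**Proposition 5.1.** *Under $\mu$-GDP,*
$$(1-\iota(\mu))\frac{\Gamma(K)}{\mu^2}\le V_f(K)\le\frac{\Gamma(K)}{\mu^2},$$
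*with equality on the left for $K=\{0,\pm1\}$. For $\mu\le2$ we have $0<\iota(\mu)\le81\mu^{-2}e^{-4\pi^2/\mu^2}$. In particular, $\iota(\mu)<10^{-15}$ for $\mu\le1$.*

Under pure $\varepsilon$-DP, $v_f$ is the least second moment of additive noise for unit sensitivity. By [GV16], with $b=e^{-\varepsilon}$, it equals
$$v_f=\frac{b+(b(1+b)/2)^{2/3}}{(1-b)^2}.$$

Table 1 now follows from the scaling $V_f(cK)=c^2V_f(K)$ and the choices below. Assumption 3.2 is checked directly from the tails.

| Model | $Y_\theta$ | $a_n$ | $S_\theta$ |
|---|---|---|---|
| Bernoulli | $(X-\theta)/\sqrt{\theta(1-\theta)}$ | $1$ | its two values |
| Cauchy | $2\sqrt2(X-\theta)/(1+(X-\theta)^2)$ | $1$ | $[-\sqrt2,\sqrt2]$ |
| Logistic | $\sqrt3\tanh((X-\theta)/2)$ | $1$ | $[-\sqrt3,\sqrt3]$ |
| Normal | $(X-\vartheta)/\sigma$ | $\sqrt{2\log n}$ | $[-1,1]$ |
| Poisson | $(X-\theta)/\sqrt\theta$ | $\log n/\log\log n$ | $[0,\theta^{-1/2}]$ |
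| Exponential | $X/\theta-1$ | $\log n$ | $[0,1]$ |

### 5.2 Confidence intervals for a normal mean

In the known-variance setting of [KV18], the weight can be removed from the statement.

**Theorem 5.2.** *Let $X_i\sim\mathcal N(\theta,1)$, where $\theta$ ranges over a nondegenerate compact interval, and let $r=\Phi^{-1}(1-\alpha/2)$. The minimax squared error of $f$-DP estimators is*
$$\frac1n+(8v_f+o(1))\frac{\log n}{n^2}.$$
*Among $f$-DP confidence sets with coverage at least $1-\alpha$ at every $\theta$, the minimax expected length is*
$$\frac{2r}{\sqrt n}\left(1+(4v_f+o(1))\frac{\log n}{n}\right).$$

The proofs for this section are in Appendix D.

## 6 Conclusion

In smooth models with light-tailed scores, the cost of privacy is determined by the sample range of the efficient influence function. Quantifying uncertainty adds nothing to this cost at second order.

Our expansions are for fixed dimension, and we do not quantify their remainders, which may decay slowly when the score is unbounded. For general models, coverage is averaged against a weight. We prove the pointwise version only for the normal mean. Exact constants for heavy-tailed scores, and for non-smooth targets such as quantiles, are not settled here.

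---

Appendix A contains two facts about posteriors. Appendix B proves the results of Sections 4.1 and 4.2. Appendix C proves Theorem 4.1, and Appendix D proves the results of Section 5.

## A Auxiliary Results

### A.1 Local normality

Let $\mathcal G_n(\theta)$ be the set of datasets on which $\max_iF(X_i)=\tilde O(1)$ and
$$\sup_{\theta'\in\Theta}\|\nabla^jL(\theta')-\mathbb E_\theta\nabla^jL(\theta')\|=\tilde O(\sqrt n),\qquad j=1,2,$$
with sufficiently large fixed powers of $\log n$. This event holds w.o.p., by truncation of $F$, Hoeffding's inequality and a union bound over a $1/n$-net.

Given a base point $\theta_0$, use the coordinates $h=(h_1,h_2)=\sqrt nA_{\theta_0}(\theta'-\theta_0)$. Note that $h_1$ depends only on $\vartheta'$. The *window* is $W=\{\|h_1\|\le w_n,\ \|h_2\|\le w_n\}$, where $w_n$ is a large power of $\log n$.

A density $q$ on $W$ is *near-normal* if, for some $Z$ with $\|Z\|\le w_n/2$, the function $\log q(h)+\|h-Z\|^2/2$ is $n^{-1/7}$-Lipschitz. In that case $q(h)=\varphi(h-Z)(1+\tilde O(n^{-1/7}))$ on $W$.

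**Lemma A.1.** *On $\mathcal G_n(\theta)$, for all $\theta'\in\Theta$,*
$$L(\theta')-L(\theta)\le-cn\|\theta'-\theta\|^2+\tilde O(\sqrt n)\|\theta'-\theta\|.\tag{2}$$
*Let $\theta_0\in\Theta$ be within $\tilde O(n^{-1/2})$ of $\theta$, take $w_n$ large enough, and use $\lambda$ as a prior.*

*(a) If $\lambda(\theta)\ge n^{-k-3}$, the posterior mass outside $W$ is negligible.*

*(b) If $\lambda(\theta)\ge n^{-2/3}$, the posterior conditioned on $W$ is near-normal for large $n$.*

*Proof.* We have $\mathrm{KL}(P_\theta\|P_{\theta'})\ge c\|\theta'-\theta\|^2$. Near the diagonal this follows from Taylor's theorem. Elsewhere it follows because the Hellinger distance is continuous and positive on a compact set. Integrating the centered gradient along a segment gives (2).

For (a), inequality (2) gives $L\le L(\theta)-\log^2n$ outside $W$. The ball of radius $n^{-k-3}$ about $\theta$ has prior mass $n^{-O(1)}$, and $L\ge L(\theta)-1$ on it.

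For (b), we have $\sqrt\lambda\ge n^{-1/3}/2$ on $W$. So $W$ lies in $\Theta$, and $\log\lambda$ is $O(n^{-1/6})$-Lipschitz in $h$. Also $\nabla^2L=-nI_{\theta_0}+\tilde O(\sqrt n)$ on $W$. Hence $\nabla_hL=Z-h+\tilde O(n^{-1/2})$, where $Z=\nabla_hL|_{h=0}=\tilde O(1)$. The bound on $Z$ does not depend on $w_n$. ∎

### A.2 The effect of a small tilt

We use two losses at parameter $\theta'$:
$$n(\hat\vartheta-\vartheta')^\top J_{\theta'}(\hat\vartheta-\vartheta')\qquad\text{and}\qquad\det(nJ_{\theta'})^{1/2}|C|+\kappa\mathbf 1\{\vartheta'\notin C\}.\tag{3}$$
The *regret* $\operatorname{reg}_q$ of an action is its expected loss under $q$ minus the least possible expected loss.

Express actions in the coordinate $h_1$. Then $J_{\theta'}$ becomes a matrix $\mathcal J(h)=I_k+\tilde O(n^{-1/2})$ on $W$. Let $\bar q$ be the marginal density of $h_1$, extended by zero. The optimal actions are
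$$t(q)=(\mathbb E_q\mathcal J)^{-1}\mathbb E_q[\mathcal Jh_1],\qquad C(q)=\{G\ge0\},\quad G=\kappa\bar q-\mathbb E_q\det\mathcal J^{1/2},$$
and $\operatorname{reg}_q(C)=\int_{C\triangle C(q)}|G|$.

Let $c(C)$ be the centroid of $C\cap\{\|h_1\|\le w_n\}$, or zero if this set is null. Let $\mathbb B\subset\mathbb R^k$ be the centered ball of Gaussian measure $1-\alpha$, and let $r$ be its radius. Let $1/\kappa_\alpha$ be the value of $\varphi$ on its boundary.

Call $q'$ a *$u$-tilt* of $q$ if $\|u\|=\tilde O(1)$ and, on $W$,
$$q'(h)\propto q(h)\exp\big(n^{-1/2}\langle u,h\rangle+\tilde O(n^{-1})\big).$$

**Lemma A.2.** *Let $q$ be near-normal, let $q'$ be a $u$-tilt of $q$, and let $\kappa=\kappa_n\to\kappa_\alpha$. Suppose $n^{-1/2}\le\tau=\tilde O(n^{-1/2})$ and $u_1/\sqrt n=O(\tau)$. The following hold uniformly.*

*(a) $t(q')-t(q)=(u_1+o(1))/\sqrt n$. Every point estimate $t$ has $\operatorname{reg}_q(t)=(1+o(1))\|t-t(q)\|^2$.*

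*(b) $c(C(q'))-c(C(q))=u_1/\sqrt n+o(\tau)$, and $\operatorname{reg}_q(C(q'))=|\mathbb B|\,\|u_1\|^2/(2n)+o(\tau^2)$.*

*(c) Every measurable $C$ with $\operatorname{reg}_q(C)=O(\tau^2)$ satisfies*
$$\operatorname{reg}_q(C)\ge\tfrac12|\mathbb B|\,\|c(C)-c(C(q))\|^2-o(\tau^2).$$

*Proof.* Normalizing the tilt gives
$$q'/q=1+n^{-1/2}\langle u,h-\mathbb E_qh\rangle+\tilde O(n^{-1}).\tag{4}$$
Part (a) follows from (4), from $\operatorname{Cov}_q(h)=I_d+\tilde O(n^{-1/7})$, and from the identity
$$t(q')-t(q)=(\mathbb E_{q'}\mathcal J)^{-1}\,\mathbb E_q\big[(q'/q-1)\,\mathcal J\,(h_1-t(q))\big].$$

*Geometry of the level set.* Use the coordinate $z=h_1-Z_1$, and write $C_0=C(q)$. The function $G$ converges uniformly to $\kappa_\alpha\varphi-1$. Since $W$ is a product set, $\log\bar q+\|z\|^2/2$ is $n^{-1/7}$-Lipschitz on the window.

It follows that on each ray $z=s\xi$, with $\|\xi\|=1$, the function $G$ has a single zero $s_\xi=r+o(1)$. Moreover,
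$$G(s\xi)=-(r+o(1))(s-s_\xi)\ \text{ when }s-s_\xi=o(1),\qquad |G(s\xi)|\ge c\min\{1,|s-s_\xi|\}.\tag{5}$$

Let $e=O(\tau)$ be a vector. Let $g$ be a function that is $O(\tau)$ on $2\mathbb B$ and equals $\langle e,z\rangle+o(\tau)$ wherever $G=O(\tau)$. Put $C_g=\{G+g\ge0\}\cap2\mathbb B$. By (5), the section of $C_g$ along each ray lies between the two intervals $[0,s_\xi+\langle e,\xi\rangle\pm o(\tau)]$.

Define $m(C)=\int_{2\mathbb B}z(\mathbf 1_C-\mathbf 1_{C_0})\,dz$. Integrating in polar coordinates, with $r^k\int\xi\xi^\top d\xi=|\mathbb B|I_k$, gives
$$m(C_g)=|\mathbb B|e+o(\tau),\qquad\operatorname{reg}_q(C_g)=\tfrac12|\mathbb B|\,\|e\|^2+o(\tau^2).\tag{6}$$

Now let $C$ be any set with regret $O(\tau^2)$. By (5),
$$|C\triangle C_0|\le|\{|G|\le\tau\}|+\operatorname{reg}_q(C)/\tau=O(\tau),\qquad |C\setminus2\mathbb B|=O(\tau^2).$$
The set $C_0$ has volume $|\mathbb B|+o(1)$ and centroid $z=o(1)$, and $w_n\tau^2=o(\tau)$. Therefore
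$$c(C)-c(C_0)=m(C)/|\mathbb B|+o(\tau).\tag{7}$$

*Part (b).* Condition (4) on $h_1$. Near-normality gives $\mathbb E_q[h_2\mid h_1]-\mathbb E_qh_2=\tilde O(n^{-1/7})$, so
$$\bar q'/\bar q=1+n^{-1/2}(\langle u_1,z\rangle+o(1)).$$
The tilt changes $\mathbb E\det\mathcal J^{1/2}$ by $\tilde O(1/n)$. Also, $\kappa\bar q=1+o(1)$ wherever $G=O(\tau)$. Hence $C(q')=C_g$ for a function $g$ as above with $e=u_1/\sqrt n$. Apply (6) and (7).

*Part (c).* Take $e=m(C)/|\mathbb B|$ and $g=\langle e,z\rangle$. The set $C_g$ maximizes the integral of $G+g$ among subsets of $2\mathbb B$, and $G<0$ outside $2\mathbb B$. So
$$\operatorname{reg}_q(C)\ge\operatorname{reg}_q(C_g)+\langle e,m(C)-m(C_g)\rangle=\tfrac12|\mathbb B|\,\|e\|^2+o(\tau^2).$$
Equation (7) finishes the proof. ∎

## B Proofs for Sections 4.1 and 4.2

### B.1 Proof of Lemma 4.2

Suppose $M_n(D)-T_n(D)\Rightarrow N$ along a subsequence, and fix distinct $y,y'\in S_\theta$. Write $P=P_\theta$. By Assumption 3.2(a), there are disjoint sets of records $E_n,E_n'$ on which $Y_\theta/a_n$ tends uniformly to $y$ and $y'$ respectively, with $nP(E_n)\to\infty$ and $nP(E'_n)\to\infty$.

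Draw $D\sim P^n$. Choose uniformly one of its records in $E_n$, and replace it by a fresh draw from $P(\cdot\mid E_n')$. Call the result $D'$. If there is no such record, which has probability $o(1)$, put $D'=D$.

The part of the law of $D'$ that comes from a replacement has density
$$\frac{\#\{i:x_i\in E_n'\}}{1+\#\{i:x_i\in E_n\}}\cdot\frac{P(E_n)}{P(E_n')}$$
with respect to $P^n$. Both counts are binomial with diverging means, so this density tends to one in probability. Thus the laws of $D$ and $D'$ are at total variation distance $o(1)$.

It follows that $M_n(D')-T_n(D')\Rightarrow N$, and that both datasets lie in $\mathcal G_n$ with probability tending to one. By the hypothesis on $T_n$,
$$M_n(D')-T_n(D)\Rightarrow N+y'-y .$$
Conditionally on $(D,D')$, privacy gives $M_n(D')-T_n(D)\approx_fM_n(D)-T_n(D)$. Mixing over $(D,D')$ and passing to the limit gives $N+y'-y\approx_fN$.

For the second claim, pass to a subsequence along which $\mathbb ER_n$ tends to its lower limit $b$, which we may assume finite. Then $\limsup\mathbb E\min\{\|M_n-T_n\|^2,\Lambda\}\le b$ for every $\Lambda$. So $M_n-T_n$ is tight, and any limit point $N$ has $\mathbb E\|N\|^2\le b$. Since $N$ is $K_\theta$-private, $b\ge V_f(K_\theta)$. ∎

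### B.2 Proof of Lemma 4.3

Write $p^v$ for the translate of a density $p$ by $v$. Choose $\beta>0$ with $e^\beta-1\le\delta_f(e^{2\beta})/4$. Let $g_\sigma$ be the density proportional to $e^{-\|z\|/\sigma}$, and fix $\sigma_2>\max_K\|v\|/\beta$. For $v\in K$,
$$H_t(g_{\sigma_2}^v,g_{\sigma_2})\le(e^\beta-t)_+\le\delta_f(t),$$
so $V_f(K)$ is finite.

Take a $K$-private $N_0$ with second moment below $V_f(K)+\zeta$. Let $p_i$ be its law convolved with $g_{\sigma_i}$, and put $p=(1-\gamma)p_1+\gamma p_2$. Choose $\sigma_1\le\sigma_2$ and $\gamma>0$ small enough that $p$ obeys the same strict moment bound. Then $p_1$ is $K$-private, $p_1\le Cp_2$ with $C=(\sigma_2/\sigma_1)^k$, and $p_2^v\le e^\beta p_2$ for $v\in K$.

We claim that for small $\varepsilon$, with $t'=te^{-2\varepsilon}$,
$$H_{t'}(p^v,p)\le(1-\gamma/2)\,\delta_f(t)\qquad(t\ge1,\ v\in K).\tag{8}$$
If $t\ge e^{2\beta}$, then
$$p^v-t'p\le(1-\gamma)(p_1^v-tp_1)+t\big[C(1-e^{-2\varepsilon})+\gamma(e^{-\beta}-e^{-2\varepsilon})\big]p_2 .$$
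The bracket is negative for small $\varepsilon$, which gives (8). If $t\le e^{2\beta}$, then
$$H_{t'}(p^v,p)\le H_t(p^v,p)+t-t'\le(1-\gamma)\delta_f(t)+\gamma(e^\beta-1)+2\varepsilon e^{2\beta}.$$
The choice of $\beta$ again gives (8) for small $\varepsilon$.

Let $N$ have density $\hat p=p\,e^{-s\|z\|}/c_s$, where $c_s$ normalizes. Suppose $\|v'-v\|\le\eta$ with $v\in K$, and put $\chi=\exp(\eta/\sigma_1+s\|v'\|)$. Since $\log p$ is $1/\sigma_1$-Lipschitz,
$$H_{te^{-\varepsilon}}(\hat p^{v'},\hat p)\le\frac{\chi}{c_s}H_{te^{-\varepsilon}/\chi}(p^v,p).$$
For small $s$ and $\eta$, we have $\chi\le e^\varepsilon$ and $(1-\gamma/2)\chi\le c_s$, and the moment bound persists. With (8), this proves the first assertion.

That assertion implies upper semicontinuity of $V_f$. For lower semicontinuity, let $K_j\to K$ and take nearly optimal noises for $K_j$. They are tight, and every weak limit is $K$-private. Apply Fatou's lemma. ∎

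### B.3 Proof of Proposition 4.4

*Privacy.* Steps 1 and 2 are jointly $\varepsilon$-DP. Their output laws on neighboring datasets therefore satisfy $Q\ge e^{-\varepsilon}P$. So $H_t$ for the full output is at most the $P$-average of $H_{te^{-\varepsilon}}$ for Step 3. Replacing one record moves the sum in Step 3 by a vector within $\eta_{\theta_j}$ of $K_{\theta_j}$. Lemma 4.3 bounds this average by $\delta_f(t)$.

*Utility.* First fix $\zeta$. On $\mathcal G_n(\theta)$, the clipping in Steps 1 and 2 is inactive. The exponential mechanism has sensitivity $\tilde O(1)$ and polynomially many candidates. Hence $L(\tilde\theta)\ge L(\theta)-\tilde O(1)$ w.o.p., and (2) gives $\|\tilde\theta-\theta\|=\tilde O(n^{-1/2})$.

On this event, $\max_i\|Y_{\tilde\theta}(X_i)-Y_\theta(X_i)\|=o(1)$, and $d_H(S_\theta,S_{\theta_j})\le\eta_{\theta_j}/4$ for large $n$. Let $\eta=\min_j\eta_{\theta_j}/8$ and $\rho_i=\operatorname{dist}(Y_\theta(X_i)/a_n,S_\theta)$. Then
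$$\|u_1/a_n-N_{\theta_j}\|\le\Psi:=\sum_i\rho_i\mathbf 1\{\rho_i>\eta\}.$$
If $b=n\mathbb E_\theta[\rho^2\mathbf 1\{\rho>\eta\}]$, then $\mathbb E\Psi^2\le b+b^2/\eta^2\to0$. The number of nonzero terms in $\Psi$ is binomial with mean $o(1)$, so it is at most $\log n$ w.o.p. All noise variables are $\tilde O(1)$ w.o.p.

Let $\mathcal E$ be the intersection of these events. On it, $\|u\|=\tilde O(1)$. Minkowski's inequality and the continuity of $V_f(K_\theta)$ give
$$\mathbb E_\theta[\|u_1\|^2;\mathcal E]\le a_n^2(V_f(K_\theta)+2\zeta+o(1)).$$
The noise in the second and third derivatives contributes $\tilde O(n^{-1/2})$ to (1). The Taylor remainder contributes $\tilde O(n\cdot n^{-3/2})$.

Finally, let $\zeta\to0$ so slowly that all constants depending on $\zeta$ are at most $\log n$ and all the error terms still vanish. ∎

## C Proof of Theorem 4.1

### C.1 Information

Let $U=\sum_i(Y_\theta,Y_\theta^\perp)(X_i)$. Under differentiability in quadratic mean, the score of a statistic is the conditional expectation of the full score [Pol13]. The standardized information in $M_n$ is therefore
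$$nI_d-\Xi,\qquad\Xi=\mathbb E_\theta\operatorname{Cov}(U\mid M_n).$$
Passing to the Schur complement gives $n_{\rm eff}\le n-\operatorname{tr}\Xi_{11}/k$.

Apply Lemma 4.2 with $T_n=U_1/a_n$ and the post-processing $\mathbb E_\theta[U_1\mid M_n]/a_n$. It gives $\operatorname{tr}\Xi_{11}\ge a_n^2(V_f(K_\theta)-o(1))$, which proves (i).

For Algorithm 1, predict $U$ by $A_\theta^{-\top}\nabla\tilde L(\theta)$, projected onto the ball of radius $n$. By (1), the prediction error on $\mathcal E$ is $u+\tilde O(n^{-1/2})$. The complement of $\mathcal E$ contributes a negligible amount. Conditional expectation is the best predictor, so
$$\operatorname{tr}\Xi_{11}\le a_n^2(V_f(K_\theta)+o(1)),\qquad\|\Xi\|=\tilde O(1).$$
The Schur correction $\Xi_{12}(nI-\Xi_{22})^{-1}\Xi_{21}$ is $\tilde O(1/n)$. Hence equality holds in (i).

### C.2 Excess Bayes risk

Consider either loss in (3), with prior $\lambda$ and any sequence $\kappa_n\to\kappa_\alpha$. Put $c_*=1$ for the first loss and $c_*=|\mathbb B|/2$ for the second. We show that the least excess Bayes risk of an $f$-DP procedure is
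$$c_*\,\frac{k\bar\Delta_n+o(a_n^2)}{n},\tag{9}$$
and that a post-processing of Algorithm 1 attains it.

We may confine estimates to a large fixed ball, and regions to the projection of $\Theta$. Otherwise a post-processing lowers the loss at every parameter. All losses are then $O(n^k)$. The excess risk equals $\int\lambda(\theta)\mathbb E_\theta[\operatorname{reg}]\,d\theta$, where $\operatorname{reg}\ge0$ is the regret under the full posterior. In the situation of Lemma A.1(a), conditioning the posterior on $W$ changes regrets negligibly.

*Lower bound.* Fix $\theta$ with $\lambda(\theta)>0$, use it as the base point, and set $\tau=a_n/\sqrt n$. Let $q_D$ be the posterior conditioned on $W$. It is near-normal for $D\in\mathcal G_n(\theta)$.

Suppose $D,D'\in\mathcal G_n(\theta)$ are neighbors, with $x$ replaced by $x'$. The posterior is multiplied by $p_{\theta'}(x')/p_{\theta'}(x)$ and renormalized. By Taylor's theorem, $q_{D'}$ is a $u$-tilt of $q_D$ with $u_1=Y_\theta(x')-Y_\theta(x)$. By Lemma A.2(a) and (b), both $t(q_D)/\tau$ and $c(C(q_D))/\tau$ satisfy the hypothesis on $T_n$ in Lemma 4.2.

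For a private estimate $t$, take $M_n=t/\tau$. For a private region $C$, take $M_n=c(C)/\tau$. Both are post-processings, since $\theta$ is fixed. By Lemma A.2(a) and (c), Lemma 4.2 applies with $R_n=\operatorname{reg}/(c_*\tau^2)$. Thus
$$\liminf_n\ \mathbb E_\theta[\operatorname{reg}]/(c_*\tau^2)\ge V_f(K_\theta).$$
Fatou's lemma in $\theta$ gives the lower bound in (9).

*Upper bound.* Use $\tilde\theta$ as the base point. Let $q'\propto\lambda e^{\tilde L}$ on $W$, and output $t(q')$ or $C(q')$. If $q'$ is undefined, output a fixed action. Let $q$ be the true posterior conditioned on $W$. By (1), $q'$ is a $u$-tilt of $q$ on $\mathcal E$. The complement of $\mathcal E$ contributes negligibly. There are three cases.

1. Parameters with $\lambda(\theta)<n^{-k-3}$ contribute $O(n^{-3})$.
2. Suppose $n^{-k-3}\le\lambda(\theta)<n^{-2/3}$. The loss is nonnegative, its least expectation under $q$ is $\tilde O(1)$, and $q'/q=1+\tilde O(n^{-1/2})$. So the regret is $\tilde O(n^{-1/2})$. These parameters have prior mass $O(n^{-2/3})$ and contribute $o(1/n)$.
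3. If $\lambda(\theta)\ge n^{-2/3}$, apply Lemma A.2 with $\tau=(1+\|u_1\|)/\sqrt n$. The regret is $c_*\|u_1\|^2/n+o(\tau^2)$.

The moment bound in Proposition 4.4 now gives the upper bound in (9).

Lemma A.1 and the same three cases give $\mathsf{MSE}_n\to k$. With (9), this proves (ii).

### C.3 The coverage constraint

Consider three classes of regions: all regions, all $f$-DP regions, and all randomized post-processings of Algorithm 1. Each is closed under mixtures and contains a bounded region that always covers. By Lagrange duality, the least average volume in each class is
$$\max_{\kappa\ge0}\{\mathsf R_n(\kappa)-\kappa\alpha\},$$
where the concave function $\mathsf R_n(\kappa)$ is the least Bayes risk in that class for the second loss in (3).

Fix $\kappa$. The argument of case 2 above also bounds the regret by $\tilde O(n^{-1/2})$ when $\lambda(\theta)\ge n^{-2/3}$. Together with Lemma A.1, this shows that in all three classes
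$$\mathsf R_n(\kappa)\to\mathsf R_\infty(\kappa)=\kappa-\int(\kappa\varphi-1)_+ .$$
The function $\mathsf R_\infty(\kappa)-\kappa\alpha$ has the unique maximizer $\kappa_\alpha$, with value $|\mathbb B|$. By concavity, the maximizers in all three classes tend to $\kappa_\alpha$, and $\mathsf{Vol}_n\to|\mathbb B|$.

The difference of two maxima lies between the differences of the two functions at their respective maximizers. So $\mathsf{Vol}^f_n-\mathsf{Vol}_n$ is given by (9), and the same holds for the third class. Hence
$$\mathsf{Vol}^f_n/\mathsf{Vol}_n=1+\frac{k\bar\Delta_n+o(a_n^2)}{2n},$$
which is (iii). ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

If $Q\succeq vv^\top$ for all $v\in K$, then $\mathcal N(0,Q/\mu^2)$ is $K$-private. This gives the upper bound.

For the lower bound, first let $N$ be real with distribution function $F_N$, and suppose $N+v\approx_fN$ with $v>0$. Threshold tests give
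$$F_N(x+v)\le\Phi(\Phi^{-1}(F_N(x))+\mu).$$
Put $g=F_N^{-1}\circ\Phi$, so that $N$ has the law of $g(Z)$. If $x<g(z)$, then $F_N(x)<\Phi(z)$, and hence $x+v<g(z+\mu)$. Thus $g(z+\mu)\ge g(z)+v$.

A variance is half the mean squared difference of two independent copies. Applying this conditionally on $Z\bmod\mu$ gives
$$\operatorname{Var}N\ge\mathbb E\operatorname{Var}(g(Z)\mid Z\bmod\mu)\ge\frac{v^2}{\mu^2}\,\mathbb E\operatorname{Var}(Z\mid Z\bmod\mu)=\frac{v^2}{\mu^2}(1-\iota(\mu)).$$
For a $K$-private vector $N$, apply this to every one-dimensional projection. We get $\operatorname{Cov}N\succeq(1-\iota(\mu))vv^\top/\mu^2$ for all $v\in K$, which proves the lower bound.

For $K=\{0,\pm1\}$, take $g(z)=(z-\mathbb E[Z\mid Z\equiv z\bmod\mu])/\mu$. Then $g(Z)\pm1=g(Z\pm\mu)$, so $g(Z)$ is $K$-private by post-processing. Its second moment is $(1-\iota(\mu))/\mu^2$.

It remains to bound $\iota$. By Poisson summation, $Z\bmod\mu$ has density
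$$\psi(z)=\frac1\mu\Big(1+2\sum_{j\ge1}\varrho^{j^2}\cos\frac{2\pi jz}\mu\Big),\qquad\varrho=e^{-2\pi^2/\mu^2}.$$
The conditional mean of $Z$ is $-\psi'/\psi$. For $\mu\le2$ we have $\varrho\le0.0072$, and therefore
$$0<\iota(\mu)=\int_0^\mu\frac{\psi'^2}{\psi}\le\frac{8\pi^2}{\mu^2}\cdot\frac{\sum_jj^2\varrho^{2j^2}}{1-2\sum_j\varrho^{j^2}}\le\frac{81\varrho^2}{\mu^2}.\qquad∎$$

### D.2 Proof of Theorem 5.2

Here $a_n^2=2\log n$, $K_\theta=[-2,2]$ and $\Delta_n=8v_f\log n$.

*Lower bounds.* Fix any weight $\lambda$. A supremum is at least an average, and pointwise coverage implies average coverage. By Theorem 4.1, it suffices to show that $\mathsf{MSE}_n\ge1-O(1/n)$ and $\mathsf{Vol}_n\ge2r-O(1/n)$. The first is the van Trees inequality $\mathsf{MSE}_n\ge n/(n+\int\lambda'^2/\lambda)$ [GL95].

For the second, let $\lambda_n$ be the marginal density of $\bar X$, and put
$$b(z)=\kappa_\alpha\varphi(z)-1,\qquad e(\theta,z)=\lambda(\theta)-\lambda_n(\theta+z/\sqrt n).$$
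The non-private Bayes risk is $\mathsf R_n(\kappa_\alpha)=\kappa_\alpha-\iint(\lambda b+e)_+\,dz\,d\theta$. Since $\int e\,d\theta=0$, it equals $\mathsf R_\infty(\kappa_\alpha)-\iint\Omega$, where
$$\Omega=(\lambda b+e)_+-(\lambda b+e)\mathbf 1\{b\ge0\}.$$
We have $0\le\Omega\le|e|\mathbf 1\{\lambda|b|\le|e|\}$. Because $\sqrt\lambda$ is Lipschitz, $|e|\le C(1+z^2)\bar e$, where $\bar e=\sqrt{\lambda/n}+1/n$. Fix $\theta$ and integrate over $z$.

- On $|z|\le r+1$, the set $\{|b|\le s\}$ has length $O(s)$. This range contributes $O(\bar e\min\{1,\bar e/\lambda\})=O(1/n)$.
- On $|z|>r+1$, we have $\Omega\le\kappa_\alpha\lambda\varphi(z)$, and $\Omega$ vanishes unless $\lambda\le C(1+z^4)/n$. This range also contributes $O(1/n)$.

Values of $\theta$ farther than one from $\Theta$ contribute negligibly in total. Hence $\mathsf{Vol}_n\ge\mathsf R_n(\kappa_\alpha)-\kappa_\alpha\alpha\ge2r-O(1/n)$.

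*Upper bounds.* Fix $\zeta>0$, and run Steps 1 and 3 of Algorithm 1. Since $S_\theta=[-1,1]$ for all $\theta$, a single noise $N$ with $\mathbb EN^2\le4v_f+\zeta$ and a single $\eta$ suffice. Set
$$\hat\theta=\tilde\theta+\frac{a_n}n\Big[\sum_i\Pi\Big(\frac{X_i-\tilde\theta}{a_n}\Big)+N\Big]=\bar X+\frac{a_n}n\big(N+\Psi(\tilde\theta)\big),$$
where $\Psi(t)$ now denotes the signed total error made by $\Pi$ when the center is $t$.

The variable $\Psi(\bar X)$ depends only on the residuals, so it is independent of $Z=\sqrt n(\bar X-\theta)$. As in Appendix B.3, it tends to zero in $L^2$ and is $\tilde O(1)$ w.o.p.

Let $E$ be the event $\max_i|X_i-\bar X|>(1+\eta/4)a_n$. It too is determined by the residuals, and it has probability $O(n^{-\eta/2})$. W.o.p., at most $\log n$ records are clipped at either center, and
$$|\Psi(\tilde\theta)-\Psi(\bar X)|=\tilde O(n^{-1/2})\mathbf 1_E .$$
With $\tau=a_n/\sqrt n$ and $s=\tau(N+\Psi(\bar X))$, we conclude that w.o.p.
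$$\sqrt n(\hat\theta-\theta)=Z+s+\tilde O(1/n)\mathbf 1_E,$$
where $Z$ is independent of $(s,E)$. The last term changes both the second moment and any coverage probability by $o(1/n)$.

Thus $n\mathbb E(\hat\theta-\theta)^2=1+\tau^2(\mathbb EN^2+o(1))$. Expanding $\Phi(t-s)-\Phi(-t-s)$ in $s$ also gives, uniformly in $\theta$ and in bounded $t\ge0$,
$$P_\theta(\sqrt n|\hat\theta-\theta|\le t)=2\Phi(t)-1-t\varphi(t)\,\tau^2\,\mathbb EN^2+o(\tau^2).$$
Take $t=r(1+\tau^2(\mathbb EN^2+\zeta)/2)$. For large $n$, the interval $\hat\theta\pm t/\sqrt n$ then has coverage at least $1-\alpha$ at every $\theta$. Since $\tau^2=2\log n/n$ and $\zeta$ is arbitrary, both upper bounds follow. ∎
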